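\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Scheduling shutdown jobs to sustain network flow: an approximate Menger theorem for undirected capacitated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much flow a capacitated network can deliver in every time period while its edges are shut down for maintenance. However long the time horizon, no schedule can guarantee more than the flow that remains when the most damaging job is done alone. We show that in undirected networks with $m$ edges, two periods suffice to attain this bound up to a factor polylogarithmic in $m$, whatever the capacities. This follows from an approximate Menger theorem for flows: if an undirected network carries a flow of value $D$ after the removal of any $k-1$ edges, then it contains $k$ pairwise edge-disjoint flows, each of value at least $D/(k\log m)^{O(1)}$. The flows can be found in randomized polynomial time. The corresponding question for general directed networks remains open.
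\end{abstract}

\section*{Introduction}

A railway or pipeline network has to be maintained while it is in use. If only the total throughput matters, it is often attractive to do all the work at once. This may stop the flow completely, which is unacceptable when customers depend on a continuous supply. Consider a network with two edges of capacity 3 between $s$ and $v$ and three edges of capacity 2 between $v$ and $t$, and suppose every edge must be shut down for one period. Shutting all edges down together leaves a period without flow. Shutting them down one at a time guarantees 3 units in every period, and the best schedule with two periods guarantees 2 units. In a large network there is no time to do the jobs one by one. How much is lost by compressing the whole programme into two periods?

Let $N=(V,E,s,t,u)$ be an undirected network with $m\ge2$ edges, source $s$, sink $t$ and nonnegative integral capacities $u$. For $E'\subseteq E$ let $F(E')$ be the maximum value of an $s$-$t$ flow that uses only edges in $E'$. A set $J\subseteq E$ of edges have jobs, and a schedule assigns each of them to one of $T\ge2$ periods, during which it carries no flow. The \emph{sustained throughput} of a schedule is the smallest of the $T$ maximum flow values. For $k\ge2$ put
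\begin{align*}
D_k&=\min\{F(E\setminus Z)\ :\ Z\subseteq J,\ |Z|\le k-1\},\\
z_k&=\max_{J=J_1\cup\dots\cup J_k}\ \min_{1\le i\le k}F\bigl((E\setminus J)\cup J_i\bigr),
\end{align*}
where the maximum is over partitions of $J$, with empty sets allowed. Thus $z_k$ is the largest common value of $k$ flows that share no edge of $J$, and $z_2$ is the best sustained throughput for two periods. A set of $k-1$ edges misses one of the sets $J_i$, so $z_k\le D_k$. For $J=E$, Menger's theorem says that $z_k$ is positive whenever $D_k$ is. We ask whether the two numbers are also comparable in size.

The scheduling model is that of Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK}, who study total throughput in directed networks. For unit capacities they aggregate all periods into one flow problem and show that its solution can be split among the periods without loss. Our question is what remains of this splitting for general capacities. Later work treats limits on the number of simultaneous jobs~\cite{BKK} and connectivity objectives with time windows~\cite{Abed}. Bang-Jensen and Bessy~\cite{BB} study the complexity of finding disjoint flows in digraphs. The multiroute flows of Kishimoto~\cite{Kish} are combinations of systems of $k$ disjoint paths, but paths from different systems may overlap, so these do not give disjoint flows. For $J=E$, Menger's theorem gives $D_k/z_k\le\min\{m,kB\}$, where $B$ is the ratio between the largest and the smallest positive capacity. A random partition works if all capacities are small compared with the connectivity of the whole graph~\cite{Karger}, but it fails already for long disjoint paths. We know of no earlier bound for general capacities that is better than polynomial in $m$.

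Our main result is that $D_k/z_k\le(k\log m)^{C}$ in every undirected network, for an absolute constant $C$. The constant is large and we have not tried to optimize it. The result gives a polylogarithmic approximation algorithm for sustained throughput with any time horizon, and a sufficient condition for maintenance without loss. It covers the networks of~\cite{BKKK} whose arcs come in opposite pairs with the same capacity and the same job status. It does not cover general directed networks.

The proof orders the nodes along an acyclic flow and joins neighbouring intervals of this order in logarithmically many rounds. Each interval is summarized by a few well connected node sets, and at the end Menger's theorem is applied to the summary. The main difficulty is that there are many intervals, so that small losses could add up to the entire flow. We arrange that errors accumulate over the rounds but not over the intervals.

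The paper is organized as follows. Section~\ref{sec:main} states the results and reduces them to a statement about acyclic flows. Section~\ref{sec:parts} describes the summary, Section~\ref{sec:join} shows how to join two intervals, and Section~\ref{sec:count} shows how to keep the summary small. Section~\ref{sec:future} lists open questions. Logarithms are to base 2.

\section{Disjoint flows and maintenance schedules}\label{sec:main}

The following proposition is proved in Sections~\ref{sec:parts}--\ref{sec:count}.

\begin{proposition}\label{prop:core}
Let $k\ge2$, and let $x$ be an $s$-$t$ flow of value $1$ in an acyclic digraph $G$ with $n$ nodes, such that at most $1/k$ passes through each node other than $s$ and $t$. Then there are disjoint sets $V_1,\dots,V_k$ of non-terminal nodes such that each $G[V_i\cup\{s,t\}]$, regarded as an undirected network with capacities $x$, has an $s$-$t$ flow of value $(k\log n)^{-O(1)}$. The sets can be found in randomized polynomial time.
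\end{proposition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every undirected network with $m\ge2$ edges, every $J\subseteq E$ and every $k\ge2$,
\[\frac{D_k}{(k\log m)^C}\le z_k\le D_k.\]
A partition attaining the lower bound can be found by a randomized algorithm in time polynomial in $k$ and the size of the network.
\end{theorem}
\begin{proof}
By linear programming, find the largest $D$ for which there is a feasible flow $x$ of value $D$ with $x_e\le D/k$ for all $e\in J$. We claim that $D\ge D_k$. Reduce to $D_k/k$ all larger capacities in $J$. A cut containing $k$ reduced edges still has capacity at least $D_k$. In any other cut the unreduced edges have capacity at least $D_k$, by the definition of $D_k$. This proves the claim.

Assume $D>0$, cancel the cycles of $x$, and scale so that $D=1$. Replace each edge outside $J$ by $k$ parallel copies that share its flow equally. Now $x_e\le1/k$ for all edges. Let $G$ have the nodes $s$ and $t$ and one node for each edge with positive flow. If $e$ enters and $f$ leaves a non-terminal node of $N$ with throughput $x_v$, include an arc $(e,f)$ with flow $x_ex_f/x_v$. For each edge $e$ leaving $s$ or entering $t$, include the arc $(s,e)$ or $(e,t)$, respectively, with flow $x_e$. Then $G$ is acyclic, it has at most $km+2$ nodes, and $x_e$ passes through node $e$.

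Apply Proposition~\ref{prop:core} and decompose the $i$-th flow into paths. The inner nodes of each path form a subset of $V_i$ that contains an $s$-$t$ path of $N$. The paths through node $e$ carry at most $x_e$, since the arcs at $e$ have total capacity $2x_e$. So $N$ has a flow of the same value on the edges in $V_i$. Take $J_i=J\cap V_i$ and distribute the remaining edges of $J$ arbitrarily.
\end{proof}

\begin{corollary}
For an undirected network and any $T\ge2$, the optimal sustained throughput lies between $D_2/(2\log m)^C$ and $D_2$. A schedule that attains the lower bound and uses only two periods for maintenance can be found in randomized polynomial time.
\end{corollary}
\begin{proof}
Every job is done in some period, which gives the upper bound. For the lower bound take $k=2$, and shut down $J_1$ in the first period and $J_2$ in the second.
\end{proof}

The same bounds hold for non-preemptive jobs with processing times between $1$ and $\lfloor T/2\rfloor$ and no time windows: start the jobs of $J_1$ at the beginning of the horizon and finish those of $J_2$ at its end. For total throughput we obtain the following.

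\begin{corollary}
Let the sink of an undirected network $N$ be joined to a new sink by an edge of capacity $d$ without a job, and let $D_2$ and $m$ refer to $N$. If $d\le D_2/(2\log m)^C$, then for every $T\ge2$ some schedule has total throughput $Td$. If $d>D_2$, there is no such schedule for any $T$.
\end{corollary}

\begin{remark}
The gap in Theorem~\ref{thm:main} cannot be smaller than $k$. For $2k-1$ parallel edges of unit capacity and $J=E$ we have $D_k=k$ and $z_k=1$.
\end{remark}

\section{Networks of parts and links}\label{sec:parts}

We start the proof of Proposition~\ref{prop:core} by normalizing the flow. Merge parallel arcs and delete arcs without flow. Replace $s$ by $k$ copies that share its outflow equally, and join a new source, again called $s$, to the copies. A solution for the new digraph gives one for the old digraph when the copies are identified with the source. Add isolated nodes so that $n=2^h$, and number the nodes in topological order with $s$ first and $t$ last. The \emph{intervals of level $j$} are the $2^{h-j}$ successive blocks of $2^j$ nodes. Put
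\[\eta=\frac1{4k},\qquad \eps=\frac1{1000k^2h}.\]
We call a parameter \emph{moderate} if it is at most $(kh)^{O(1)}$. We will choose parameters $q$, $Q$, $\alpha\le1$ and $\gamma$ such that $q$, $Q$, $1/\alpha$ and $1/\gamma$ are moderate.

Decompose $x$ into at most $n^2$ paths and round their values down to multiples of $\eps/n^2$. This loses at most $\eps$. From now on we work with multisets of paths in which every path has \emph{weight} $\eps/n^2$. Add a node $o$ that belongs to no interval, and extend all paths by arcs $(o,s)$ and $(t,o)$, on which we set $x=1$. For disjoint node sets we write $x(S,S')$ for the sum of $x$ over the arcs between $S$ and $S'$ in either direction.

A \emph{state of level $j$} consists of the following objects.
\begin{itemize}
\item Pairwise disjoint node sets, called \emph{parts}.
\item \emph{Links}. A link is a multiset of directed paths, of total weight at least $\gamma$, from one part to another. Its inner nodes lie in no part and on no other link. Let $\Gamma$ be the undirected multigraph whose vertices are the parts and whose edges are the links. Each component of $\Gamma$, including the inner nodes of its links, lies in one interval of level $j$. A node of $G$ in no part and on no link is \emph{free}.
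\item A multiset of \emph{jumps}. A jump is a directed path whose inner nodes are free and whose ends lie in parts or at $o$. It is \emph{internal} if its ends lie in the same interval of level $j$, and \emph{external} otherwise.
\end{itemize}
The jumps and link paths through an arc $a$ have total weight at most $x_a$. Let $y_a$ be the weight of the jumps alone; we call it the weight of $a$. The \emph{boundary} of a node set is the weight of the arcs that enter or leave it. Since $y\le x$,
\begin{equation}\label{eq:width}
\text{the arcs crossing either end of an interval have weight at most }1.
\end{equation}
The \emph{weight of a part} is the weight of the jumps that start in it plus the weight of those that end in it.

A \emph{completion} is a flow on $\Gamma$, using links in either direction and without capacities, which together with the jumps satisfies flow conservation at every part. The \emph{load} of a part is its total inflow from the jumps and the completion. If a completion exists, then the jumps entering any union of components have the same weight as those leaving it.

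For a subset $S$ of a part, let $b(S)$ be the total weight of the ends of jumps and link paths that lie in $S$. We require every part $M$ to be \emph{solid}, meaning that
\[x(S,M\setminus S)\ge\alpha\min\{b(S),\ b(M\setminus S),\ \gamma/4\}\qquad\text{for all }S\subseteq M.\]
Our operations never increase $b$ or the weight of an existing part, so parts stay solid. To \emph{merge} a connected set of parts is to replace it by one part, consisting of these parts and the inner nodes of the links between them. These links are then discarded. The next lemma shows that repeated merging causes no deterioration in $\alpha$.

\begin{lemma}\label{lem:solid}
Merging gives a solid part. If $\{s\}$ and $\{t\}$ are parts, then the parts and links of any path between them in $\Gamma$ with at least one inner vertex support an undirected $s$-$t$ flow of value $\alpha\gamma/4$ under the capacities $x$.
\end{lemma}
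\begin{proof}
It suffices to merge two linked parts $A$ and $B$ into $M$. Let $S\subseteq M$ satisfy $x(S,M\setminus S)<\alpha\gamma/4$. One of $A\cap S$ and $A\setminus S$ has $b$-value at most $x(A\cap S,A\setminus S)/\alpha<\gamma/4$. Call it the small side of $A$, and define the small side of $B$ likewise. If the small sides were on opposite sides of the cut, link paths of weight more than $\gamma/2$ would have no end in a small side and would cross the cut, which is impossible. So we may assume that both small sides lie in $S$. Adding the two inequalities gives $b(S)\le x(S,M\setminus S)/\alpha$.

For the second claim, merge the inner parts of the path into $M$ and consider an $s$-$t$ cut of capacity less than $\alpha\gamma/4$. If the small side of $M$ is on the side of $s$, then weight more than $3\gamma/4$ of the link at $s$ crosses the cut. Otherwise the same holds for the link at $t$. Both cases are impossible.
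\end{proof}

\begin{proposition}\label{prop:state}
For $j=0,\dots,h$ there is a state of level $j$ such that every interval $I$ of level $j$ satisfies the following conditions.
\begin{enumerate}
\item[(a)] The free nodes of $I$ are partitioned into \emph{pieces} of boundary less than $\eta$, and the arcs between different pieces of $I$ have weight at most $\eps$.
\item[(b)] The internal jumps in $I$ have weight at most $3\eps$.
\item[(c)] For each component of $\Gamma$ in $I$, the external jumps entering it and those leaving it both have weight at least $\eta_j=\eta/4-15j\eps$.
\item[(d)] There are at most $Q$ parts in $I$, partitioned into at most $q$ \emph{classes}. Each class is connected in $\Gamma$, and is a single part or has total weight at most $\eps$.
\end{enumerate}
In addition,
\begin{enumerate}
\item[(e)] $\{s\}$ and $\{t\}$ are parts and the copies of the old source lie in other parts. The arc $(o,s)$ has weight at least $1-15(j+1)\eps$, and there is a completion in which every part other than $\{s\}$ and $\{t\}$ has load at most $1/k+15j\eps$.
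\end{enumerate}
\end{proposition}

Note that $\eta_j-4\eps\ge\eta/8$ for $j\le h$. By~\eqref{eq:width}, (b) and (c), the parts in an interval have total weight at most $2+6\eps\le3$ and form at most $8/\eta=32k$ components.

For $j=0$, make every node at which the rounded flow has boundary at least $\eta$ a part, and cut the paths at these nodes to obtain the jumps. There are no links, and all conditions hold. The induction step occupies the next two sections. We first show that the proposition suffices.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
At level $h$ all jumps other than $(o,s)$ and $(t,o)$ are internal. The internal jumps and the completion form a flow from $\{s\}$ to $\{t\}$. Decompose it into paths and cycles, and keep the paths that use no jump. This leaves a flow in $\Gamma$ of value at least
\[1-15(h+1)\eps-3\eps>(k-1)(1/k+15h\eps).\]
By (e), no $k-1$ other parts separate $\{s\}$ from $\{t\}$. No link joins these two parts, since every arc leaving $s$ ends in another part. By Menger's theorem, $\Gamma$ contains $k$ internally disjoint paths between them. The inner parts and the inner nodes of the links of these paths form disjoint sets $V_1,\dots,V_k$, and Lemma~\ref{lem:solid} gives flows of value $\alpha\gamma/4$. The constructions below handle polynomially many paths and take randomized polynomial time.
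\end{proof}

\section{Joining two intervals}\label{sec:join}

Suppose we have a state of level $j<h$ as in Proposition~\ref{prop:state}. Each of the following five steps is carried out for all intervals $I$ of level $j+1$ before the next step begins. The words internal and external now refer to level $j+1$. Every new part forms a class by itself. We take $q\ge216k$, and will see that $I$ never has more than $\bar q=9q$ classes or $\bar Q=2Q+9q$ parts.

\subsection*{Step 1: large parts}

A node set $U$ is \emph{$\alpha$-linked} if for every $S\subseteq U$
\[y(S,U\setminus S)\ge\alpha\min\{y(S,\overline U),\ y(U\setminus S,\overline U)\},\]
where $\overline U$ is the complement of $U$. We use the standard well-linked decomposition, applied to the multigraph that has one edge for each use of an arc by a jump.

\begin{lemma}[{\cite[Theorem 2.2]{CC}}]\label{lem:wl}
For $0<\rho<1$ there is $\alpha=\Omega(\rho/h^{3/2})$ such that every node set $U$ can be partitioned, in randomized polynomial time, into $\alpha$-linked sets with the following properties. Each set has boundary at most that of $U$, and the arcs between different sets have weight at most $\rho$ times the boundary of $U$.
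\end{lemma}

Put $\beta=49k$ and $\rho=\eps^2/(15\beta^2)$. This fixes $\alpha$. The following alternation of grouping and decomposing is adapted from R\"acke~\cite{Racke} and Chekuri and Chuzhoy~\cite{CC}.

The set of free nodes of $I$ has boundary at most $2+3+3=8$. Start from the pieces of the two halves of $I$. The arcs between different pieces have weight at most $1+2\eps$, so the boundaries of the pieces sum to at most 11. Apply Lemma~\ref{lem:wl} to each piece. The weight between different sets of the partition is now at most 2. It will only decrease, so the boundaries of the sets always sum to at most 12.

Call a set \emph{large} if its boundary is at least $\eta$, and a piece otherwise. While the arcs between different pieces have weight more than $\eps$, do the following. Pack the pieces greedily into at most $12/\eta+1\le\beta$ bins, in each of which the boundaries sum to less than $2\eta$. Some two bins, possibly equal, together contain arcs between different pieces of weight at least $\eps/\beta^2$. Replace the pieces of these bins by the partition of their union given by Lemma~\ref{lem:wl}.

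Each round cuts new arcs of weight at most $4\eta\rho\le\rho$, and so reduces the weight between different sets by at least $\eps/(2\beta^2)$. Hence there are at most $4\beta^2/\eps$ rounds. All the decompositions together cut arcs of weight at most $11\rho+4\beta^2\rho/\eps\le\eps$.

At the end there are at most $48k$ large sets, each with boundary less than $4\eta$. Each of them is met by jumps of weight at least $\eta/4$. Indeed, apart from arcs of weight at most $3\eps$, its boundary consists of arcs that cross the middle of $I$ or that enter or leave the set of free nodes of $I$. A jump contains at most three such arcs, and $(\eta-3\eps)/3\ge\eta/4$.

Make each large set a part: cut the jumps where they enter or leave it, and discard the portions inside. The new part is solid because it is $\alpha$-linked. The old completion remains valid and gives it load less than $2\eta\le1/k$. Moreover,
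\begin{equation}\label{eq:enter}
\begin{gathered}
\text{every nonempty union $K$ of components in $I$}\\
\text{is entered by jumps of weight at least $\eta_j$.}
\end{gathered}
\end{equation}
If $K$ contains a component of the left half, this follows from (c), since the jumps counted there start before $I$. If $K$ contains a component of the right half, apply (c) to the leaving jumps and use conservation. Otherwise $K$ consists of new parts, and the old jumps that met them started outside $K$.

\subsection*{Step 2: splicing}

For the rest of this section, the pieces are those at the end of Step~1. An \emph{end arc} of a piece $P$ is an arc between $P$ and one of the parts that $I$ contains at this time. A jump is \emph{short} if it enters a piece by an end arc, stays inside, and leaves by an end arc. A node $v\in P$ is \emph{near an end} of a jump through $v$ if the jump, followed from $v$ in one of its two directions, stays in $P$ until it uses an end arc.

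Suppose that a short jump shares an inner node $v$ with another jump, and that $v$ is not near an end of the latter. Exchange the portions of the two jumps after $v$. Neither new jump is short, and $y$ is unchanged. We repeat this as long as possible. The number of short jumps decreases each time, and finally
\begin{equation}\label{eq:near}
\begin{gathered}
\text{every inner node of a short jump}\\
\text{is near an end of every jump through it.}
\end{gathered}
\end{equation}
Splicing in other intervals changes neither the portion of a jump in $I$ nor whether a jump with an end in $I$ is external.

A jump produced by splicing in $I$ is external or uses an arc between different pieces of $I$. Those of the second kind have weight at most $\eps$. Since the multiset of last arcs is unchanged, \eqref{eq:enter} still holds with $\eta_j-\eps$ in place of $\eta_j$.

\subsection*{Step 3: medium pieces}

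Let $\sigma>0$ be a parameter, fixed in Step~5. A piece is \emph{medium} if its end arcs have weight at least $\sigma$, and \emph{small} otherwise. There are at most $12/\sigma$ medium pieces. We cannot afford to make all of them parts, because $\sigma$ will depend on $Q$.

For classes $X,Y$ and a medium piece $P$, call $(X,P,Y)$ \emph{heavy} if the short jumps from $X$ through $P$ to $Y$ have weight at least $\theta=\eps\sigma/(12\bar q^2)$. Remove the jumps of all heavy triples. They define a flow of value at most 6 in an auxiliary network. This network has a supply node $X^+$ and a demand node $X^-$ for each class, uncapacitated arcs $(X^+,P)$ and $(P,Y^-)$ for each heavy triple, and capacity $\eta$ at each node $P$.

Take a basic feasible flow $g$ with the same supplies and demands, and \emph{choose} the pieces that it uses. We give each chosen piece an adjacent class as its \emph{owner}. At most $6/\eta=24k$ pieces are saturated, and their owners are arbitrary. Since $g$ is basic, the arcs that it uses at the other pieces form a forest, in which each of these pieces has degree at least two. Root the forest and let each such piece be owned by the class of one of its children. In this way a class receives at most two pieces.

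Next consider the bipartite graph with edges $XP$ and $PY$ for all heavy triples. Take a spanning forest rooted at classes. Choose every piece that has a child, and let a child own it if it has no owner yet. Apart from the saturated pieces, each class now owns at most three pieces. Counting the chosen pieces, there are at most $4(2q+48k)+24k\le\bar q$ classes and at most $\bar Q$ parts.

Make each chosen piece $P$ a part, cutting the remaining jumps as in Step~1. For each class $X$ adjacent to $P$, take a heavy triple that contains both. The removed jumps of this triple contain end arcs of weight at least $\theta$ that run between $X$ and $P$ in one direction. Those at some single part of $X$ have weight at least $\theta/\bar Q$, and we make them a link. The part $P$ is solid because it was $\alpha$-linked after Step~1. By the choice of the spanning forest, the two ends of each removed jump now lie in the same component of $\Gamma$.

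\subsection*{Step 4: links through small pieces}

Call a jump \emph{direct} if it is a single arc between parts of $I$, or a short jump through a small piece. An ordered pair $(X,Y)$ of classes is \emph{heavy} if the direct jumps from $X$ to $Y$ have weight at least $\eps/\bar q^2$. For each heavy pair with $X\ne Y$, fix parts $A\in X$ and $B\in Y$ such that the direct jumps from $A$ to $B$ have weight at least $\eps/(\bar q\bar Q)^2$.

Independently assign each small piece to at most one of these pairs, to each with probability $p=\eps/(20\bar q^2)$. The new link of a pair consists of the direct jumps from $A$ to $B$ that are single arcs or pass through a piece assigned to the pair. Different links have disjoint sets of inner nodes. The expected weight of a link is at least $\mu=p\eps/(\bar q\bar Q)^2$, and each piece contributes at most $\sigma$. By the Chernoff bound, the weight is less than $\mu/2$ with probability at most $e^{-\mu/(8\sigma)}$. We put $\gamma=\min\{\mu/2,\ \theta/\bar Q\}$.

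Remove the direct jumps of all heavy pairs from the multiset of jumps. Note that $\Gamma$ and the remaining jumps do not depend on the random assignment.

\begin{lemma}\label{lem:after}
After Step~4, the internal jumps in $I$ have weight at most $3\eps$. Every component in $I$ is entered and left by external jumps of weight at least $\eta_j-4\eps$. There is a completion with load at most $1/k+(15j+1)\eps$ at all parts other than $\{s\}$ and $\{t\}$.
\end{lemma}
\begin{proof}
A remaining internal jump uses an arc between different pieces, or is a direct jump of a pair that is not heavy, or is a short jump of a triple that is not heavy. Each kind has total weight at most $\eps$.

Add to the old completion a flow that replaces the removed jumps. For those of Step~3 send $g$ along the links at the chosen pieces. For those of Step~4 use the link of the pair if $X\ne Y$. Inside each class, use a spanning tree to connect the ends of the removed jumps to the links, or to each other if $X=Y$. A class consisting of one part receives at most the inflow that it lost. Any other class has weight at most $\eps$, and every passage through it starts or ends at an end of a removed jump, so its loads grow by at most $\eps$. A chosen piece also relays at most $\eta$ under $g$, and has load at most $\eta/2+\eta\le1/k$.

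Finally, every component $K$ contains a part that existed after Step~1. No removed jump joins different components, and a jump that entered $K$ and was cut in Step~3 leaves a portion that enters $K$. By Step~2, the weight entering $K$ is at least $\eta_j-\eps$, and by conservation so is the weight leaving it. At most $3\eps$ of either is internal.
\end{proof}

\subsection*{Step 5: clearing the new links}

Some jumps may still pass through inner nodes of the new links. Call a jump \emph{blocked} if it uses an end arc of an assigned piece. By~\eqref{eq:near}, every jump through an inner node of a new link is blocked. An end arc can only be the first or last arc of a jump. So \emph{at most two pieces can block a given jump}, however many intervals it traverses.

Let $H$ be the digraph whose vertices are $o$ and the components of $\Gamma$ in all intervals, and whose arcs are the jumps between different vertices. Every cut of $H$ has the same weight in both directions. Its total weight is at least $\eta/4$. To see this, consider the side that does not contain $o$, take a component in its earliest interval, and apply Lemma~\ref{lem:after}.

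Consider a cut of weight $c$. The weight of its blocked jumps is bounded by a sum of independent random variables, one for each small piece, with values in $[0,\sigma]$ and total mean at most $2c\cdot\eps/20$. By the Chernoff bound it exceeds $\eps c$ with probability at most $2^{-\eps c/\sigma}$. A connected weighted graph with $\nu$ vertices has at most $\nu^{2i}$ cuts of weight at most $i$ times the minimum, for every positive integer $i$~\cite{KS}. So the probability that some cut has more than an $\eps$ fraction of its weight blocked, or that some new link is too light, is at most
\[\sum_{i\ge1}(n+1)^{2i+2}\,2^{-i\eps\eta/(4\sigma)}+n\bar q^2e^{-\mu/(8\sigma)}.\]
As $\mu$ does not depend on $\sigma$, we can make this at most $1/2$ with $1/\sigma$ moderate. Then $1/\gamma$ is moderate too. Fix an assignment for which neither event occurs.

There is a circulation in $H$ that uses every blocked jump to its full weight and every other jump to at most $2\eps$ times its weight. This follows from Hoffman's circulation theorem~\cite{Schrijver}: across a cut of weight $c$, the lower bounds in one direction sum to at most $\eps c$, and the upper bounds in the other direction sum to at least $2\eps\cdot c/2$. The jumps at a vertex of $H$ have weight at most 3, so at most $6\eps$ passes through it. By integrality there is also a circulation made of whole jumps that contains all blocked jumps of $H$ and sends at most $7\eps$ through each vertex. An algorithm can test for this circulation, check the link weights, and draw a new assignment if necessary.

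Delete the jumps of this circulation, and the blocked jumps that have both ends in one component. In each component, the deleted jumps that start there and those that end there have equal weight, at most $10\eps$. We restore the completion along a spanning tree of the component, which increases loads by at most $10\eps$. The external weight entering or leaving a component drops by at most $7\eps$, and so does the weight of $(o,s)$.

We now have a state of level $j+1$. The pieces that were not chosen in Step~3, with the inner nodes of new links removed, satisfy (a). Conditions (b), (c) and (e) follow from Lemma~\ref{lem:after}, with the stronger bound $1/k+(15j+11)\eps$ on the loads. It remains to restore (d), at a cost of at most $4\eps$ in the loads. The values of $q$ and $Q$ must not depend on $\sigma$ or $\gamma$.

\section{Bounding the number of parts}\label{sec:count}

We first show that a set of parts with small weight and few links to the outside can be compressed. The proof combines the splitting of aggregated flows from~\cite{BKKK} with a theorem of Han; related bounds were proved earlier for network coding~\cite{LSB}. Paths \emph{merge} at an arc if two of them use it and have different preceding arcs.

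\begin{lemma}[{\cite[Theorem 2.1 and Lemma 2.7]{Han}}]\label{lem:han}
Let an acyclic digraph have distinct sources $s_1,\dots,s_r$ and distinct sinks $t_1,\dots,t_r$, and let $c_i$ be the maximum number of arc-disjoint $s_i$-$t_i$ paths. Systems of $c_i$ such paths can be chosen for all $i$ so that paths merge at no more than $\sum_{i<l}c_ic_l(c_i+c_l)/2$ arcs.
\end{lemma}

\begin{lemma}\label{lem:compress}
Let $K$ be a connected set of parts of total weight at most $\eps$, joined to other parts by at most $W$ links, where $W\ge1$. Suppose a completion has loads at most $\lambda\le1$ on $K$. Then $K$ can be merged into $O(W^6/\eps^3)$ parts, so that some completion has loads at most $\lambda+4\eps$ on these parts and no larger loads than before elsewhere.
\end{lemma}
\begin{proof}
Cancel the cycles of the completion, and call the links between $K$ and other parts \emph{outer} links. The flow in $K$ decomposes into paths whose ends are outer links or parts. Those with an end at a part carry at most $\eps$ in total, and we set them aside. Put $\delta=\eps/W$. By integrality, round the remaining flow to multiples of $\delta$ without enlarging its support, changing the flow on each outer link and through each part by less than $\delta$. At most $r=\lceil\lambda/\delta\rceil$ units of size $\delta$ pass through each part.

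Represent each part by an arc. An integral acyclic flow with at most $r$ units on each arc is the sum of $r$ systems of arc-disjoint paths~\cite[Section 3]{BKKK}. Here each system has at most $W$ paths. Give each system its own source and sink, attached to its outer links. Delete links from the support as long as every system can still be routed between its outer links. Every routing in the resulting digraph uses all of its links, so Lemma~\ref{lem:han} shows that at most $r^2W^3$ parts have in-degree greater than one.

All in-degrees are at most $r$, and the sums of the in-degrees and out-degrees differ by at most $W$. Hence the used parts consist of $O(r^3W^3)$ parts with in-degree or out-degree greater than one, and $O(r^3W^3)$ chains of other parts. Let each of these parts and chains be a group. Attach the unused parts to the groups along a spanning forest, so that all groups remain connected. If no part is used, let $K$ be one group. Now merge each group. The rerouted systems send at most $r\delta\le\lambda+\eps$ through each new part.

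Keep the old completion on the outer links and outside $K$. The remaining imbalances come from the jumps, the paths set aside and the rounding. They sum to zero, and their absolute values sum to at most $3\eps$. Correcting them along a spanning tree gives loads at most $\lambda+4\eps$.
\end{proof}

To define the classes, we distribute the parts of each interval among \emph{bags}, which are the vertices of a rooted tree. A bag is either \emph{fresh} or \emph{light}. Each part in a fresh bag is a class. The classes of a light bag are the components of the subgraph of $\Gamma$ that it induces. A \emph{subtree} consists of a bag and all its descendants.

At level 0 the tree is one fresh bag. The tree of an interval $I$ of level $j+1$ is built as follows.
\begin{enumerate}
\item The large parts from Step~1 form a new fresh root, which may be empty. Its children are the roots for the two halves of $I$.
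\item Each piece chosen in Step~3 forms a new fresh bag. This bag becomes a child of the bag that contains its owner.
\item After Step~5, every maximal subtree whose parts have total weight at most $\eps$ is collapsed into one light bag. Then Lemma~\ref{lem:compress} is applied to every class of every light bag.
\end{enumerate}
Weights never increase, so a light bag always has weight at most $\eps$, even if it acquires children later. In particular it never contains $\{s\}$ or $\{t\}$.

\begin{lemma}\label{lem:tree}
After the collapse, the tree has $O(kh^2/\eps)$ bags, each with at most $48k$ classes. The number of links between different bags is $O(\bar q^2kh^2/\eps)$.
\end{lemma}
\begin{proof}
The parts of any subtree induce at most $32k$ components of $\Gamma$. Indeed, at the end of the round in which its top bag is created, the subtree contains one part or all parts of an interval. Every part added to it later is linked to its owner, which is already in the subtree. So a light bag has at most $32k$ classes. A fresh bag has at most $48k$.

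By Step~3, a bag therefore gains at most $3\cdot48k+24k$ children through ownership in each round, and has $O(kh)$ children in total. The depth of the tree grows by at most 2 in each round. After the collapse, every bag with a child has a subtree of weight more than $\eps$, so there are at most $3/\eps$ such bags at each depth. This gives the bound on the number of bags.

Steps~3 and~4 create at most $2\bar q^2$ links for an interval $I'\subseteq I$. These links have both ends in the subtree of the bag created as the root for $I'$. Bags are never split, so the links can join different bags only while that bag has not been collapsed. Hence at most $2\bar q^2$ links for each fresh bag join different bags.
\end{proof}

We can now fix the parameters. By Lemma~\ref{lem:tree} we may take $q=O(k^2h^2/\eps)$, then $W=O(q^2kh^2/\eps)$ in Lemma~\ref{lem:compress}, and then $Q=O(qW^6/\eps^3)$. These values are moderate and depend only on $k$ and $h$. They determine $\mu$, $\sigma$ and $\gamma$, in this order. Merging changes neither the jumps nor the node sets of the components, it preserves solidity by Lemma~\ref{lem:solid}, and it increases the bound on the loads by at most $4\eps$. So (a)--(e) hold at level $j+1$. This completes the proof of Proposition~\ref{prop:state}, and with it the proof of Theorem~\ref{thm:main}.

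\section{Future Work}\label{sec:future}

The main open question is whether Theorem~\ref{thm:main} holds for general directed networks. Our proof uses edges against the direction of the flow $x$, both inside parts and along links, and a directed version would need a substitute for Lemma~\ref{lem:wl}. It is also open whether the dependence on $m$ is necessary. For $k=2$ the example in Section~\ref{sec:main} gives only a gap of 2, so two periods might always suffice to sustain a constant fraction of $D_2$.

\end{document}
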